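# GRADIENT DESCENT WITH COMPLEX STEPS: REGRET AND SEARCH RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can gradient descent on a thin factor converge as fast as a convex method on the full matrix? We show that it can once each column has a fixed complex step size. For smooth convex risks over $d\times d$ density matrices, a random factor with $\widetilde O(1/\varepsilon)$ columns comes within $\varepsilon$ of the global optimum after $\widetilde O(1/\varepsilon)$ minibatch gradient evaluations. The dimension enters only through logarithms. Each gradient is reused for logarithmically many steps, and each scalar loss derivative is rounded to a random sign. No barrier, eigenvector routine, saddle-escape phase, or isometry assumption is needed. For semidefinite feasibility, $\widetilde O(1/\varepsilon^2)$ columns and subgradient steps suffice. Both results follow from a regret bound in which the search rank divides the cost of feedback from the iterates to the gradients. With a single column, the method is Oja's rule with one random complex step size. It has expected regret at most $\sqrt{T(1+\log d)/2}$ on every fixed sequence of $T$ loss matrices, using one matrix–vector product per round and $O(d)$ memory. This answers a question of Hazan, Kale, and Warmuth for oblivious adversaries, with the optimal leading constant. With a real step size, the same rule can have linear regret at every width.

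## 1 INTRODUCTION

Convex problems over positive semidefinite matrices are often solved by writing $X=WW^\top$ and running gradient descent (GD) on $W$ (Burer & Monteiro, 2003). The same parameterization describes low-rank matrix sensing and two-layer networks with quadratic activations. With enough columns, its second-order stationary points are optimal or nearly so (Mei et al., 2017; Boumal et al., 2020). Running times are less well understood, because a benign landscape can still hold GD near saddles for exponentially long (Du et al., 2017).

Anonymous (2026) gives two guarantees for smooth convex objectives on unit-trace matrices. The first is algorithmic: GD on a square factor with a truncated log-determinant barrier reaches accuracy $\varepsilon$ in $\widetilde O(d/\varepsilon)$ steps. The second is geometric: when the number of columns, or *search rank*, is $k$, second-order points are within $O(1/k)$ of the optimum, and substantially worse points have on the order of $k$ directions of negative curvature. That paper leaves open whether a large search rank can be turned into a better global rate. This leads to the following question.

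*Can local updates on a factor attain the accuracy promised by its landscape, at the rate of convex gradient descent and without paying for the dimension?*

We obtain such updates by changing the step size. Pair the real columns into complex ones, and multiply the gradient of each complex column by a fixed complex number. In real coordinates, this mixes the gradients of two columns through a fixed scaled rotation. The rotations do not depend on the data. They give the factor a regret guarantee of the kind known for matrix multiplicative weights, and regret yields convergence without any analysis of saddles.

**Our contributions.** We prove three groups of results.

1. One column with one random complex step size has asymptotically minimax regret for online eigenvector learning against an oblivious adversary (Theorem 2.2). Real step sizes fail at every width (Proposition 2.1).
2. When the losses depend on the iterates, a factor with $k$ columns pays only $1/k$ of the information that the losses reveal about its initialization (Theorem 3.1).
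3. For convex risks with smoothness $H$, the optimization error after $T$ gradient evaluations is $\widetilde O(H/k+H/T)$ (Theorem 4.1). For semidefinite feasibility, we reach the search rank of the known landscape bound up to logarithms and remove the factor $d$ from the step count (Corollary 4.2). A wider deterministic factor has rate $\widetilde O(1/T)$ on every smooth convex objective (Theorem 4.3).

### 1.1 Related work

Rates for factored GD usually require a good initialization (Bhojanapalli et al., 2016), restricted isometry (Li et al., 2018), or other conditions on the loss and the starting point (Zhang & Peyré, 2026). For wide shallow models, Chizat (2022) compares particle descent with mirror descent when the particles move slowly. Glasgow & Bruna (2026) obtain polynomial width when the mean-field loss is assumed to decay quickly. Perturbed GD (Jin et al., 2017) applies to any benign landscape with Lipschitz Hessian, but its guarantee for Hessian tolerance $\varepsilon$ costs $\widetilde O(\varepsilon^{-4})$ steps. Frank–Wolfe reaches rank $O(1/\varepsilon)$ in $O(1/\varepsilon)$ iterations by computing an eigenvector in each (Hazan, 2008).

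Matrix multiplicative weights has regret $O(\sqrt{T\log d})$ and needs a matrix exponential in every round (Warmuth & Kuzmin, 2006; Arora & Kale, 2007). Hazan et al. (2010) asked whether this regret is possible in $O(d^2)$ time per round. The perturbed-leader method of Garber et al. (2015) loses a power of $d$ in regret. The fastest methods we know with near-optimal regret use $\widetilde O(T^{1/4})$ products with the *sum of all past losses* in each round (Allen-Zhu & Li, 2017; Carmon et al., 2019). Unlike our one-column rule, they also handle adaptive adversaries. Oja's rule (Oja, 1982) has regret guarantees under additional stochastic assumptions (Garber, 2019).

Our main analytic idea comes from Sutter et al. (2017). They used the interpolation lemma of Hirschman (1952) to extend the Golden–Thompson inequality to many matrices by averaging over complex powers. Garg et al. (2018) used such an inequality to prove a concentration bound. We run the complex powers as an algorithm. To control adaptivity we use description length (Dwork et al., 2015) and mutual information (Russo & Zou, 2016; Xu & Raginsky, 2017). Our sampling lemma uses the classical link between prediction errors and Toeplitz determinants (Grenander & Szegő, 1958). Skew drifts (Hwang et al., 1993), complex momentum (Lorraine et al., 2022), and randomized gradient rounding (Alistarh et al., 2017) have all been used for other purposes.

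## 2 GRADIENT STEPS AS AN ONLINE ALGORITHM

Let $\mathcal D_d$ be the set of Hermitian positive semidefinite $d\times d$ matrices of unit trace, with $d\ge2$, and write $\langle A,X\rangle=\operatorname{tr}(AX)$. The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. The notation $\widetilde O$ hides powers of logarithms of the problem parameters, including $d$. Arithmetic is exact.

In round $t$, a learner holds $X_t\in\mathcal D_d$, receives a loss matrix $0\preceq A_t\preceq I$, and pays $\langle A_t,X_t\rangle$. The best fixed loss and the regret are

$$\Lambda=\lambda_{\min}\Big(\sum_{t=1}^TA_t\Big),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\langle A_t,X_t\rangle-\Lambda .$$

Real problems fit this setting. If $W=U+iV$ and $A$ is real symmetric, then $\langle A,WW^*\rangle=\langle A,UU^\top+VV^\top\rangle$. Thus $k$ complex columns form a real factor of search rank $2k$.

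### 2.1 Why a real step size fails

A gradient step of size $s$ on $\frac12w^*A_tw$ multiplies $w$ by $I-sA_t$. It lowers $\log\|w\|$ by about $s$ times the normalized loss. A regret bound is therefore a lower bound on the norm of the product of these matrices. If the losses commute, this norm is about $e^{-s\Lambda}$. Otherwise it can be exponentially smaller.

**Proposition 2.1 (Linear regret with real steps).** *There are constants $c,C,\eta_0>0$ with the following property. For each $0<\eta\le\eta_0$, some periodic sequence of real $2\times2$ projectors $A_t$ forces the iteration*

$$W_{t+1}=W_t-(1-e^{-\eta})A_tW_t,\qquad X_t=W_tW_t^*/\|W_t\|_F^2$$

*to have $\mathrm{Reg}_T\ge cT-C/\eta$ for all $T$, from every nonzero $W_1$ of any width.*

*Proof sketch.* A product of five positive definite matrices of determinant one can have bounded powers even though their logarithms have a nonzero sum. The comparator gains from the sum, while the learner sees only the product (Appendix A.4).

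### 2.2 One column with a complex step size

The product is an analytic function of the step size, and its derivative at zero is the sum of the losses. This prevents it from being small along a whole curve of complex step sizes. The appropriate average is taken with the logistic density

$$\beta(\theta)=\frac{\pi}{2(\cosh\pi\theta+1)},\qquad\theta\in\mathbb R .$$

Draw $\theta\sim\beta$ once, draw $w_1$ uniformly from the unit sphere of $\mathbb C^d$, and run

$$w_{t+1}=w_t-\big(1-e^{-\eta(1+i\theta)}\big)A_tw_t,\qquad X_t=w_tw_t^*/\|w_t\|^2. \tag{1}$$

For small $\eta$, the step size is close to $\eta(1+i\theta)$.

**Theorem 2.2 (Minimax regret from one product per round).** *Let $R=1+\log d$. For every $\eta>0$ and every sequence $0\preceq A_t\preceq I$ chosen independently of $(\theta,w_1)$, iteration (1) satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le\frac{\eta T}{4}+\frac{R}{2\eta},\qquad \mathbb E\sum_{t=1}^T\langle A_t,X_t\rangle\le\frac{2\eta\Lambda+R}{1-e^{-2\eta}}. \tag{2}$$

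*The choice $\eta=\sqrt{2R/T}$ gives $\mathbb E\,\mathrm{Reg}_T\le\sqrt{RT/2}$. If a positive bound $\bar\Lambda\ge\Lambda$ is known, the choice $e^{2\eta}=1+\sqrt{2R/\bar\Lambda}$ gives $\mathbb E\,\mathrm{Reg}_T\le\sqrt{2R\bar\Lambda}+R$.*

*Proof sketch.* Replace $1+i\theta$ by a complex variable $\zeta$. The product of the updates is a contraction when $\zeta$ is imaginary, and its derivative at zero is $-\eta\sum_tA_t$. Hirschman's lemma then bounds its average log-norm on the line $\operatorname{Re}\zeta=1$ from below by $-\eta\Lambda$. The random start costs $R$ (Appendix A).

Diagonal losses contain prediction with $d$ experts, whose minimax regret is asymptotic to $\sqrt{(T/2)\log d}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 3.7). The leading constant is therefore optimal. A round costs $O(d^2)$ operations for a dense loss and $O(d)$ for a rank-one loss. If the losses are real and a real unit vector must be played, the learner picks $\operatorname{Re}w_t$ or $\operatorname{Im}w_t$ with probability proportional to its squared norm and normalizes it.

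## 3 REGRET UNDER FEEDBACK

In optimization, $A_t$ is a gradient at $X_t$, so it depends on the learner's random choices. Unrestricted feedback defeats every thin factor: taking $A_t$ to be the projector onto its $k$ columns forces regret at least $(1-k/d)T$. We remove the randomness of the step size by giving the columns a deterministic grid of step sizes. We then measure how much the losses reveal about the random start.

Fix $T$ and $\eta>0$, and choose

$$\tau=\max\{1,2\eta T\},\qquad K=1+\log\tau,\qquad k\ge12K\tau,\qquad \theta_j=K\cos\frac{(2j-1)\pi}{2k}\quad(1\le j\le k). \tag{3}$$

The columns of $W_t$ evolve by

$$w_{j,t+1}=G(1+i\theta_j,A_t)\,w_{j,t},\qquad X_t=W_tW_t^*/\|W_t\|_F^2, \tag{4}$$

where $G$ is either the *plain step* or the *high-order step*:

$$G(\zeta,A)=I-(1-e^{-\eta\zeta})A\qquad\text{or}\qquad G(\zeta,A)=\sum_{l=0}^{p}\frac{(-\eta\zeta A)^l}{l!},\quad p=\lceil8K+\log T\rceil .$$

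The high-order step is used only with $\eta\le1/2$. Factoring its polynomial shows that it consists of $p$ gradient steps with the same matrix $A$ and fixed complex step sizes. If $W_t$ ever vanishes, we keep the previous $X_t$.

In the *random start*, the columns of $W_1$ are independent uniform unit vectors in $\mathbb C^d$. In the *identity start*, each column is replaced by a $d\times d$ block equal to $I/\sqrt d$. Write $\operatorname{Var}(A,X)=\langle A^2,X\rangle-\langle A,X\rangle^2$, and put

$$\mathcal V=\eta T/4\quad\text{(plain)},\qquad \mathcal V=2\eta\sum_{t=1}^T\operatorname{Var}(A_t,X_t)\quad\text{(high-order)}.$$

**Theorem 3.1 (Search rank divides the cost of feedback).** *Under (3), for every sequence $0\preceq A_t\preceq I$, however it is generated, iteration (4) satisfies*

$$\mathrm{Reg}_T\le\mathcal V+\frac{5K}{2\eta}\,\Xi , \tag{5}$$

*where $\Xi$ is a function of the start and the loss sequence with the following bounds.*

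*(a) For the random start, let $\mathcal I$ be the mutual information between $W_1$ and $(A_1,\dots,A_T)$. Then*
$$\mathbb E\,\Xi\le\log(48dk)+2\mathcal I/k .$$

*(b) For the random start, fix a list of $m$ loss matrices and $0<\delta<1$. With probability at least $1-\delta$, every sequence from that list has*
$$\Xi\le\log(48dk)+2\big(T\log m+\log(1/\delta)\big)/k .$$

*(c) For the identity start, $\Xi=\log(12dk)$.*

*Proof sketch.* A discrete Jensen inequality transfers the average over $\theta$ to the grid (3). Large regret then requires the initial columns to be nearly orthogonal to the directions that their products expand most. For a fixed loss sequence, this event has probability exponentially small in $k$. Feedback can arrange it only by carrying a proportional amount of information (Appendix B).

## 4 GLOBAL RATES FOR FACTORED DESCENT

We now apply the regret bound to convex optimization. Table 1 compares the results with earlier guarantees for descent on a factor.

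Table 1: Columns and gradient evaluations for accuracy $\varepsilon$. Here $L$ bounds the gradient or the constraint matrices, and $M$ and $H$ are smoothness constants. The second row treats the smoothness constants as fixed.

| Method | Objective | Columns | Gradient evaluations |
|---|---|---|---|
| Barrier GD (Anonymous, 2026) | smooth convex | $d$ | $\widetilde O(d(L+M)/\varepsilon)$ |
| Perturbed GD with the landscape bound | smooth convex, Lipschitz Hessian | $O(1/\varepsilon)$ | $\widetilde O(\varepsilon^{-4})$ |
| **Theorem 4.1** | smooth convex risk | $\widetilde O(H/\varepsilon)$ | $\widetilde O(H/\varepsilon)$ |
| **Theorem 4.3** | smooth convex | $\widetilde O(dL/\varepsilon)$ | $\widetilde O((L+M)/\varepsilon)$ |
| Barrier GD (Anonymous, 2026) | feasibility | $d$ | $\widetilde O(dL^2/\varepsilon^2)$ |
| **Corollary 4.2** | feasibility | $\widetilde O(L^2/\varepsilon^2)$ | $\widetilde O(L^2/\varepsilon^2)$ |

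### 4.1 Convex rates at small search rank

An *example* is a pair $(B,\ell)$. Here $B$ is Hermitian with $\|B\|\le1$, and $\ell:\mathbb R\to\mathbb R$ is convex with $|\ell'|\le1$ and $H$-Lipschitz derivative, where $H\ge1$. For an arbitrary distribution of examples, consider the risk

$$f(X)=\mathbb E\,\ell(\langle B,X\rangle),\qquad f_*=\min_{\mathcal D_d}f .$$

This class includes bounded least-squares and logistic matrix sensing, and quadratic networks with $B=xx^\top$. It also includes fitting over a nuclear-norm ball, through the usual block representation (Anonymous, 2026, Lemma H.3).

At step $t$, draw $b$ fresh examples $(B_r,\ell_r)$. For each, draw an independent sign $\xi_r\in\{-1,1\}$ with mean $\ell_r'(\langle B_r,X_t\rangle)/2$, and set

$$\widehat\nabla_t=\frac2b\sum_{r=1}^b\xi_rB_r,\qquad A_t=\frac12I+\frac14\widehat\nabla_t . \tag{6}$$

Then $\widehat\nabla_t$ is an unbiased estimate of $\nabla f(X_t)$, and $0\preceq A_t\preceq I$.

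**Theorem 4.1 (Global rate at small search rank).** *Run (4) with the losses (6) from the random start. Assume (3) and $k\ge54KHb/\eta$. Use either the plain step with $b=1$, or the high-order step with any $b$ and $\eta\le1/(10H)$. Then*

$$\mathbb E\,\frac1T\sum_{t=1}^T\big(f(X_t)-f_*\big)\le\frac{4\eta}{b}+\frac{20K\log(48dk)}{\eta T}. \tag{7}$$

*In particular, take the high-order step with $\eta=1/(10H)$, any $k\ge K\max\{12\tau,540H^2\}$, and $b=\lfloor k/(540KH^2)\rfloor$. The right side is then at most*

$$\frac{432KH}{k}+\frac{200KH\log(48dk)}{T}.$$

*Proof sketch.* Compare the signs with those that would be drawn at a fixed minimizer. The latter are independent of the start. Smoothness bounds the relative entropy between the two by the optimality gap, so $\mathcal I$ is at most a multiple of the quantity being bounded. With enough columns, this term moves to the left side (Appendix C.2).

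The bound applies to a uniformly chosen iterate, which has only $k$ columns. For $\varepsilon\le1/H$, accuracy $\varepsilon$ takes $\widetilde O(H/\varepsilon)$ columns, $\widetilde O(H/\varepsilon)$ gradient evaluations, and $\widetilde O(1/\varepsilon^2)$ examples. With the plain step and $\eta=\varepsilon/8$, the same search rank and sample size suffice for one-pass training with one gradient step per example. The term $H/k$ has the order of the landscape bound of Anonymous (2026, Theorem 4.3(a)).

**Example: semidefinite feasibility.** Consider the constraints $a_r(X)=c_r+\langle B_r,X\rangle\le0$ for $1\le r\le m$, with $\|B_r\|\le L$, and let $v(X)=\max_ra_r(X)$. Every probability vector $\nu$ gives a dual bound

$$\mathsf D(\nu)=\sum_r\nu_rc_r+\lambda_{\min}\Big(\sum_r\nu_rB_r\Big)\le\min_{\mathcal D_d}v .$$

At step $t$, choose an index $r_t$ maximizing $a_r(X_t)$ and put $A_t=(I+B_{r_t}/L)/2$. This iteration uses no randomness after its start.

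**Corollary 4.2 (Feasibility at small search rank).** *Let $0<\varepsilon\le L$ and $\eta=\varepsilon/L$. Choose $T$ and $k$ satisfying (3) and*

$$k\ge T\log m+\log(1/\delta),\qquad T\ge10K(L/\varepsilon)^2\big(\log(48dk)+2\big);$$

*both can be taken to be $\widetilde O(L^2/\varepsilon^2)$. Run the plain step from the random start, and let $\nu$ be the empirical distribution of the indices $r_t$. With probability at least $1-\delta$,*

$$\min_{t\le T}v(X_t)\le\mathsf D(\nu)+\varepsilon .$$

*On this event, either some iterate violates no constraint by more than $\varepsilon$, or $\mathsf D(\nu)>0$ certifies infeasibility.*

The proof is in Appendix C.3.

### 4.2 Exact gradients on a wide factor

The identity start tolerates arbitrary feedback, so it needs neither sampling nor rounding. Let $f$ be convex and differentiable on $\mathcal D_d$, with $L>0$ and $M\ge0$ such that

$$\|\nabla f(X)\|\le L,\qquad f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac M2\|Y-X\|_1^2\qquad(X,Y\in\mathcal D_d). \tag{8}$$

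Smoothness in the Frobenius norm implies the second condition. An objective on real matrices is extended by $X\mapsto f(\operatorname{Re}X)$.

**Theorem 4.3 (Deterministic rate without a barrier).** *Assume (3) and (8), with $\eta=L/(5(L+M))$. Run the high-order step from the identity start with $A_t=(I+\nabla f(X_t)/L)/2$. Then*

$$\frac1T\sum_{t=1}^T\big(f(X_t)-f_*\big)\le\frac{50K(L+M)\log(12dk)}{T}.$$

*Proof sketch.* The variance of the gradient is bounded by a multiple of the optimality gap, so $\mathcal V$ is absorbed by the left side (Appendix C.3).

## 5 DISCUSSION

Complex step sizes and additional columns remove two different obstacles. The step sizes ensure that a product of noncommuting updates retains a direction at least as good as the best fixed one. The columns ensure that feedback from the objective cannot make the factor miss that direction. One column suffices without feedback. For a smooth risk, $\widetilde O(H/\varepsilon)$ columns suffice because the gradients reveal less as the iterates improve.

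These results give a global rate for a modified iteration, and they do not cover GD with real steps. They also leave open whether a thin factor converges with exact gradients of every objective satisfying (8), and whether the argument extends to unit-diagonal constraints. The search ranks match the known landscape bounds up to logarithms, but we do not claim that they are optimal. Methods that compute eigenvectors or sketch matrix exponentials can use fewer matrix–vector products in total on the offline problems.

## APPENDICES

Appendix A bounds products of updates and proves the results of Section 2. Appendix B replaces the random step size by a grid and handles feedback. Appendix C derives the optimization guarantees.

## A PRODUCTS WITH COMPLEX STEP SIZES

### A.1 A boundary inequality

We use Hirschman's lemma in the following form (Hirschman, 1952; Grafakos, 2014, Lemma 1.3.8). If $F$ is entire and $\log|F(\zeta)|\le C(1+|\zeta|)$, then for $0<x<1$,

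$$\log|F(x)|\le\frac{\sin\pi x}{2}\int_{\mathbb R}\left[\frac{\log|F(i\theta)|}{\cosh\pi\theta-\cos\pi x}+\frac{\log|F(1+i\theta)|}{\cosh\pi\theta+\cos\pi x}\right]d\theta. \tag{9}$$

As in Sutter et al. (2017), we let $x$ tend to zero.

**Lemma A.1 (Derivative at the boundary).** *Suppose in addition that $F(0)=1$ and $\log|F(i\theta)|\le\chi(\theta)$, where $\chi\ge0$. Then*

$$\int\beta(\theta)\log|F(1+i\theta)|\,d\theta\ \ge\ \operatorname{Re}F'(0)-\frac\pi2\int\frac{\chi(\theta)}{\cosh\pi\theta-1}\,d\theta .$$

*Proof.* Divide (9) by $x$ and let $x\downarrow0$. The left side tends to $\operatorname{Re}F'(0)$. The first term on the right is at most $\frac\pi2\int\chi/(\cosh\pi\theta-1)$, because $\sin\pi x\le\pi x$ and $\cos\pi x\le1$. The kernel of the second term tends to $\beta$ and is at most $\pi/(2\cosh\pi\theta)$ for $x\le1/2$. Apply dominated convergence to the positive part of $\log|F(1+i\theta)|$ and Fatou's lemma to its negative part. □

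### A.2 Estimates for the two steps

Fix a loss sequence, let $u$ be a unit eigenvector of $\sum_tA_t$ for the eigenvalue $\Lambda$, and define

$$P(\zeta)=G(\zeta,A_T)\cdots G(\zeta,A_1),\qquad F(\zeta)=e^{\eta\Lambda\zeta}\,u^*P(\zeta)u. \tag{10}$$

For the high-order step we use the integral form of the Taylor remainder and the choice of $p$:

$$\Big|e^z-\sum_{l\le p}\frac{z^l}{l!}\Big|\le\frac{|z|^{p+1}}{(p+1)!}\quad(\operatorname{Re}z\le0),\qquad e^{-(p+1)}\le\frac{e^{-9}}T. \tag{11}$$

**Lemma A.2 (The product is large on average).** *We have $|F(\zeta)|\le e^{2\eta T|\zeta|}$. The integral $\int\beta(\theta)\log|F(1+i\theta)|^2d\theta$ is at least $0$ for the plain step and at least $-1/2$ for the high-order step.*

*Proof.* We check the hypotheses of Lemma A.1. Both steps satisfy $G(0,A)=I$ and $\partial_\zeta G(0,A)=-\eta A$. Hence $F(0)=1$ and $F'(0)=\eta\Lambda-\eta u^*(\sum_tA_t)u=0$.

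The matrix $G(\zeta,A)$ is normal, so its norm is the largest modulus of its eigenvalues. For the plain step, these are $(1-a)+ae^{-\eta\zeta}$ with $a\in[0,1]$. For the high-order step, they are partial sums of the series for $e^{-\eta\zeta a}$. In both cases $\|G(\zeta,A)\|\le e^{\eta|\zeta|}$. Together with $0\le\Lambda\le T$, this gives the growth bound.

On the imaginary axis, the plain step has norm at most one, so we may take $\chi=0$. For the high-order step, (11) allows $\chi(\theta)=T|\eta\theta|^{p+1}/(p+1)!$. The expansion $1/(\cosh x-1)=2\sum_{l\ge1}le^{-lx}$, valid for $x>0$, gives

$$\frac\pi2\int\frac{\chi(\theta)}{\cosh\pi\theta-1}\,d\theta=2T\Big(\frac\eta\pi\Big)^{p+1}\sum_{l\ge1}l^{-p-1}\le4Te^{-(p+1)}<\frac14 .$$

Doubling the inequality of Lemma A.1 finishes the proof. □

**Lemma A.3 (The norm records the loss).** *Let $W\ne0$, $X=WW^*/\|W\|_F^2$, and $\lambda=\langle A,X\rangle$. Let $W^+$ have columns $G(1+i\theta_j,A)w_j$, and put $\rho=\|W^+\|_F^2/\|W\|_F^2$. For the plain step and any real $\theta_j$,*

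$$\rho\le1-(1-e^{-2\eta})\lambda\le\exp\big(-2\eta\lambda+\eta^2/2\big).$$

*For the high-order step and $|\theta_j|\le K$,*

$$\rho\le\exp\big(-2\eta\lambda+4\eta^2\operatorname{Var}(A,X)+1/(2T)\big).$$

*Proof.* For the plain step, convexity of $|\cdot|^2$ gives $|(1-a)+ae^{-\eta(1+i\theta)}|^2\le1-a+ae^{-2\eta}$. Thus $G^*G\preceq I-(1-e^{-2\eta})A$ for every column, which proves the first inequality. The second is Hoeffding's lemma for a Bernoulli variable with mean $\lambda$.

For the high-order step, write $\zeta=1+i\theta_j$. Since $\eta\le1/2$ and $K\ge1$, we have $\eta|\zeta|\le K$. By (11) and $p+1\ge8K\ge e^2K$,

$$\|G(\zeta,A)-e^{-\eta\zeta A}\|\le\Big(\frac{eK}{p+1}\Big)^{p+1}\le\frac{e^{-9}}T .$$

Also $\|e^{-\eta\zeta A}w\|^2=w^*e^{-2\eta A}w\ge\|w\|^2/4$. Therefore

$$\rho\le(1+2e^{-9}/T)^2\langle e^{-2\eta A},X\rangle\le e^{1/(2T)}\langle e^{-2\eta A},X\rangle .$$

Finally, $e^x\le1+x+x^2$ for $|x|\le1$. Applying this to the eigenvalues of $-2\eta(A-\lambda I)$ gives $\langle e^{-2\eta A},X\rangle\le e^{-2\eta\lambda}(1+4\eta^2\operatorname{Var}(A,X))$. □

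### A.3 One column

Let $w$ be uniform on the unit sphere of $\mathbb C^d$, let $v$ be a fixed unit vector, and put $\gamma=|v^*w|^2$. Then $\Pr[\gamma\le x]=1-(1-x)^{d-1}\le dx$ for $0\le x\le1$. Integrating the tails gives

$$\mathbb E\log(1/\gamma)\le1+\log d,\qquad \mathbb E\,\gamma^{-1/2}\le2\sqrt d. \tag{12}$$

*Proof of Theorem 2.2.* We bound $\log\|w_{T+1}\|^2$ from both sides. Almost surely the step size is not real, so every update is invertible.

Let $v$ be a top right singular vector of $P=P(1+i\theta)$. It is independent of $w_1$, and

$$\|w_{T+1}\|^2\ge\|P\|^2|v^*w_1|^2\ge e^{-2\eta\Lambda}|F(1+i\theta)|^2|v^*w_1|^2 .$$

Lemma A.2 and (12) give $\mathbb E\log\|w_{T+1}\|^2\ge-2\eta\Lambda-R$.

With $\mathcal L=\sum_t\langle A_t,X_t\rangle$, Lemma A.3 bounds $\log\|w_{T+1}\|^2$ from above by both $-2\eta\mathcal L+\eta^2T/2$ and $-(1-e^{-2\eta})\mathcal L$. Taking expectations proves (2).

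The first tuning follows by substitution. For the second, write $e^{2\eta}=1+x$. The inequality $2\eta\le\sinh2\eta$ gives $2\eta/(1-e^{-2\eta})\le1+x/2$. Hence $\mathbb E\,\mathrm{Reg}_T\le\bar\Lambda x/2+R/x+R$, and we take $x=\sqrt{2R/\bar\Lambda}$. □

### A.4 Real steps

*Proof of Proposition 2.1.* We construct a period whose product, after a scalar is removed, has bounded powers. Let $\sigma_1=\operatorname{diag}(1,-1)$ and $\sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For $\sigma\in\{\pm\sigma_1,\pm\sigma_2\}$, the matrix $A=(I-\sigma)/2$ is a projector, and its update is

$$I-(1-e^{-\eta})A=e^{-\eta A}=e^{-\eta/2}e^{\eta\sigma/2}.$$

Consider

$$N_\alpha=e^{(1/2+\alpha)\sigma_1}\,e^{\sigma_2/2}\,e^{-\sigma_1}\,e^{-\sigma_2/2}\,e^{\sigma_1/2}.$$

Direct multiplication gives $\operatorname{tr}N_0=2-2\sinh^2(1/2)(\cosh2-1)\in(0,1)$. Fix $\alpha>0$ with $\operatorname{tr}N_\alpha\in(0,1)$. The five exponents sum to $\alpha\sigma_1$.

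Round their coefficients to multiples of $\eta/2$. This defines a period of $\Theta(1/\eta)$ losses. For small $\eta$, the rounded exponents sum to a traceless symmetric matrix of norm at least $\alpha/2$. Repeating the period therefore gives $\Lambda\le T/2-cT+O(1/\eta)$ for an absolute constant $c>0$.

For small $\eta$, the rounded product $N$ has determinant one, uniformly bounded norm, and trace $2\cos\varphi\in(0,1)$. Its powers

$$N^n=\frac{\sin(n\varphi)N-\sin((n-1)\varphi)I}{\sin\varphi}$$

are uniformly bounded, as are the partial products within a period. Hence $\|W_{T+1}\|_F^2\le O(1)\,e^{-\eta T}\|W_1\|_F^2$.

By Jensen's inequality, step $t$ multiplies the squared norm by $\langle e^{-2\eta A_t},X_t\rangle\ge e^{-2\eta\langle A_t,X_t\rangle}$. The total loss is thus at least $T/2-O(1/\eta)$. Subtracting $\Lambda$ proves the claim. □

## B A GRID OF STEP SIZES

### B.1 A discrete Jensen inequality

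Feedback could place zeros of $F$ at the grid points, so a Riemann sum of $\log|F|$ need not be close to its integral. Adding one inside the logarithm restores a one-sided bound, with a number of samples proportional to the degree.

**Lemma B.1 (Sampling a logarithm).** *Let $Q\ge1$ be a real trigonometric polynomial of degree at most $n$ on the unit circle. Let $\omega_1,\dots,\omega_N$ be equally spaced points on the circle, with $N>n$. Then*

$$\frac1{2\pi}\int_0^{2\pi}\log Q(e^{i\varphi})\,d\varphi\le\frac1{N-n}\sum_{j=1}^N\log Q(\omega_j).$$

*Proof.* We compute one Gram determinant in two ways. On polynomials of degree less than $N$, define the Hilbert norm

$$\|q\|_Q^2=\frac1N\sum_{j=1}^N\frac{|q(\omega_j)|^2}{Q(\omega_j)} .$$

The matrix with entries $\omega_j^l/\sqrt N$, for $0\le l<N$, is unitary. The Gram determinant of $1,z,\dots,z^{N-1}$ is therefore $\prod_jQ(\omega_j)^{-1}$.

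Let $\delta_l=\min\{\|q\|_Q^2:\deg q\le l,\ q(0)=1\}$. Since $Q\ge1$, we have $1\ge\delta_0\ge\delta_1\ge\cdots$. Multiplication by $z$ does not change moduli on the circle, so $\delta_l$ is also the squared distance from $z^{N-1-l}$ to the span of $z^{N-l},\dots,z^{N-1}$. Gram–Schmidt, starting from the highest degree, gives

$$\prod_{j=1}^NQ(\omega_j)^{-1}=\prod_{l=0}^{N-1}\delta_l\le\delta_n^{\,N-n}.$$

By the Fejér–Riesz theorem, $Q=|h|^2$ on the circle for a polynomial $h$ of degree at most $n$ with no zeros in the closed unit disc. The choice $q=h/h(0)$ gives $\delta_n\le|h(0)|^{-2}$. The mean value property shows that $\log|h(0)|^2$ is the mean of $\log Q$. Taking logarithms in the last display proves the lemma. □

### B.2 From the line to the grid

**Lemma B.2 (The grid controls the average).** *Assume (3), let $F$ be entire with $|F(\zeta)|\le e^{\tau|\zeta|}$, and let $y\le\tau$. Put $\psi(\theta)=\log(1+e^y|F(1+i\theta)|^2)$. Then*

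$$\int\beta(\theta)\psi(\theta)\,d\theta\le2+\frac{5K}{k}\sum_{j=1}^k\big(\log3+\psi(\theta_j)\big).$$

*Proof.* We discard the tails, approximate $F$ by a polynomial, and apply Lemma B.1.

For $|\theta|\ge1$, we have $\psi(\theta)\le\log2+\tau+2\tau(1+|\theta|)\le6\tau|\theta|$. Also $\beta(\theta)\le\pi e^{-\pi|\theta|}$. Since $\tau=e^{K-1}$ and $K+1/\pi\le\frac43e^{K-1}$,

$$\int_{|\theta|>K}\beta\psi\le12\tau(K+1/\pi)e^{-\pi K}\le16e^{-\pi}<0.7 .$$

Let $n=\lceil5K\tau\rceil$, so that $n\le k/2$. Let $q$ be the degree-$n$ Taylor polynomial of $\theta\mapsto F(1+i\theta)$ at zero. This function is bounded by $e^{4K\tau}$ on the complex disc of radius $3K$. For $|\theta|\le K$, Cauchy's estimate gives

$$|F(1+i\theta)-q(\theta)|\le e^{4K\tau}\sum_{l>n}3^{-l}\le e^{-\tau}\le e^{-y/2}.$$

On the real line, $Q(\theta)=1+e^y|q(\theta)|^2$ is a polynomial of degree at most $2n$. Real numbers with $|a-a'|\le1$ satisfy $1+a^2\le3(1+a'^2)$. Consequently $|\psi-\log Q|\le\log3$ on $[-K,K]$.

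The function $\varphi\mapsto Q(K\cos\varphi)$ is a trigonometric polynomial of degree at most $2n\le k$. The $2k$ equally spaced angles $(2j-1)\pi/(2k)$ produce each node $\theta_j$ twice. Lemma B.1 yields

$$\frac1\pi\int_0^\pi\log Q(K\cos\varphi)\,d\varphi\le\frac2k\sum_{j=1}^k\log Q(\theta_j).$$

Because $\beta\le\pi/4$ and $\log Q\ge0$, the substitution $\theta=K\cos\varphi$ gives

$$\int_{-K}^K\beta\psi\le\log3+\frac{\pi K}4\int_0^\pi\log Q(K\cos\varphi)\,d\varphi\le\log3+\frac{\pi^2K}{2k}\sum_{j=1}^k\big(\log3+\psi(\theta_j)\big).$$

Finally, $\pi^2/2<5$ and $0.7+\log3<2$. □

### B.3 Regret under feedback

*Proof of Theorem 3.1.* We first prove (5) for a fixed start and a fixed loss sequence, and then bound $\Xi$.

Write $\zeta_j=1+i\theta_j$. Let $v_j$ be a top right singular unit vector of $P(\zeta_j)$, chosen as a measurable function of the loss sequence alone. Define

$$\gamma_j=\|v_j^*w_{j,1}\|^2\le1,\qquad \Xi=\frac1k\sum_{j=1}^k\log\frac{12k}{\gamma_j}.$$

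For either start, $\|W_1\|_F^2=k$. Define $Y\in(-\infty,\infty]$ by $\|W_{T+1}\|_F^2=ke^{-2\eta\Lambda-Y}$, and put $y=\min\{Y,\tau\}$.

Multiplying the bounds of Lemma A.3 over all steps gives $2\eta(\mathrm{Reg}_T-\mathcal V)\le Y+1/2$. This also holds if the factor vanishes, since then $Y=\infty$. Moreover $2\eta\,\mathrm{Reg}_T\le2\eta T\le\tau$ and $\mathcal V\ge0$. Hence

$$2\eta(\mathrm{Reg}_T-\mathcal V)\le y+1/2. \tag{13}$$

Each column satisfies

$$|F(\zeta_j)|^2\gamma_j\le e^{2\eta\Lambda}\|P(\zeta_j)\|^2\gamma_j\le e^{2\eta\Lambda}\|w_{j,T+1}\|_F^2\le ke^{-y}.$$

With $\psi$ as in Lemma B.2, it follows that $\psi(\theta_j)\le\log(2k/\gamma_j)$. On the other hand, $\psi(\theta)\ge y+\log|F(1+i\theta)|^2$. Lemmas A.2 and B.2 therefore give

$$y-\frac12\le\int\beta\psi\le2+\frac{5K}k\sum_{j=1}^k\log\frac{6k}{\gamma_j}.$$

Since $3\le5K\log2$, we obtain $y+1/2\le5K\Xi$. With (13), this proves (5).

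For the identity start, $\gamma_j=1/d$, which proves (c).

For the random start, put $Z=\frac12\sum_j\log(1/\gamma_j)$, so that $\Xi=\log(12k)+2Z/k$. If the loss sequence is independent of $W_1$, then (12) and independence of the columns give

$$\mathbb E\,e^Z\le(4d)^{k/2}. \tag{14}$$

The Donsker–Varadhan inequality states that $\mathbb E_\mu Z\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^Z$. Take $\mu$ to be the joint law of the start and the losses, and $\mu'$ the product of its marginals. Then $\mathbb EZ\le\mathcal I+\frac k2\log(4d)$, which proves (a).

For (b), apply Markov's inequality to (14) for each of the $m^T$ sequences. With probability at least $1-\delta$, all of them satisfy $Z\le\frac k2\log(4d)+T\log m+\log(1/\delta)$. □

## C PROOFS OF THE OPTIMIZATION GUARANTEES

### C.1 The gap controls the variance

**Lemma C.1 (Self-bounding).** *Under (8), every $X\in\mathcal D_d$ satisfies*

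$$\operatorname{Var}(\nabla f(X),X)\le\tfrac52(L+M)\big(f(X)-f_*\big).$$

*Proof.* We compare $f_*$ with the value after one real gradient step. Write $X=WW^*$ and set $N=\nabla f(X)-\langle\nabla f(X),X\rangle I$. Let $V=\|NW\|_F^2$, which is the variance in the statement. Then $\|N\|\le2L$, $V\le L^2$, and $\operatorname{tr}(W^*NW)=0$.

For $s>0$, the factor $W'=(W-sNW)/\sqrt{1+s^2V}$ has unit norm. Put $X'=W'W'^*$. The difference $X'-X$ is the Hermitian part of $(W'-W)(W'+W)^*$, so

$$\|X'-X\|_1^2\le\|W'-W\|_F^2\,\|W'+W\|_F^2=\frac{4s^2V}{1+s^2V}.$$

Also

$$\langle\nabla f(X),X'-X\rangle=\frac{-2sV+s^2\langle N^3,X\rangle}{1+s^2V},\qquad \langle N^3,X\rangle\le2LV .$$

Take $s=1/(2(L+M))$, so that $s^2V\le1/4$. Condition (8) gives

$$f_*-f(X)\le f(X')-f(X)\le\frac{-2sV+2(L+M)s^2V}{1+s^2V}\le-\frac45sV ,$$

which is the claim. □

### C.2 Smooth risks

Fix a minimizer $X_*$ and write $\Gamma=\sum_t\mathbb E[f(X_t)-f_*]$.

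**Lemma C.2 (The gap controls the information).** *For the losses (6), $\mathcal I\le\frac23Hb\,\Gamma$.*

*Proof.* We compare the run with a reference process that ignores the iterates. Let $\mathcal T$ be the list of all examples and signs. The losses are functions of $\mathcal T$, so $\mathcal I$ is at most the mutual information between $W_1$ and $\mathcal T$.

Let $\mu_*$ be the law of $\mathcal T$ when every sign is drawn using $X_*$ in place of $X_t$. Mutual information is at most the relative entropy from the joint law to any product law. Thus

$$\mathcal I\le\mathrm{KL}\big(\mathrm{Law}(W_1,\mathcal T)\,\big\|\,\mathrm{Law}(W_1)\otimes\mu_*\big).$$

The start and the earlier steps determine $X_t$, and fresh examples have the same distribution under both laws. By the chain rule, the right side is the sum of the expected relative entropies of the individual signs.

For one example, put $a=\langle B,X_t\rangle$ and $a_*=\langle B,X_*\rangle$. The two sign distributions have means $\ell'(a)/2$ and $\ell'(a_*)/2$. Their relative entropy is at most their $\chi^2$-divergence, which is

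$$\frac{(\ell'(a)-\ell'(a_*))^2/4}{1-\ell'(a_*)^2/4}\le\frac13\big(\ell'(a)-\ell'(a_*)\big)^2\le\frac{2H}3\big[\ell(a)-\ell(a_*)-\ell'(a_*)(a-a_*)\big].$$

The last step is the standard inequality for a convex function with $H$-Lipschitz derivative. Averaged over the example, the bracket equals $f(X_t)-f_*-\langle\nabla f(X_*),X_t-X_*\rangle$. This is at most $f(X_t)-f_*$ by optimality of $X_*$. Summing over the $b$ examples and $T$ steps proves the lemma. □

*Proof of Theorem 4.1.* We bound each term of (5) in terms of $\Gamma$. Unbiasedness and convexity give

$$\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\sum_t\langle A_t,X_t-X_*\rangle=\frac14\,\mathbb E\sum_t\langle\nabla f(X_t),X_t-X_*\rangle\ge\frac\Gamma4 .$$

By Lemma C.2 and $k\ge54KHb/\eta$, the information term satisfies

$$\frac{5K}{2\eta}\cdot\frac{2\mathcal I}{k}\le\frac{10KHb}{3\eta k}\,\Gamma\le\frac\Gamma{16}.$$

For the plain step with $b=1$, we have $\mathcal V=\eta T/4\le\eta T/(2b)$.

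For the high-order step, let $\lambda=\langle\nabla f(X_t),X_t\rangle$. The variance is at most the second moment about any scalar, so $\operatorname{Var}(A_t,X_t)\le\frac1{16}\langle(\widehat\nabla_t-\lambda I)^2,X_t\rangle$. Conditionally on the past, independence within the minibatch gives

$$\mathbb E(\widehat\nabla_t-\lambda I)^2\preceq(\nabla f(X_t)-\lambda I)^2+\frac4bI .$$

The risk satisfies (8) with $L=1$ and $M=H$, because $|\langle B,Y-X\rangle|\le\|Y-X\|_1$. Lemma C.1, together with $H\ge1$ and $\eta\le1/(10H)$, now yields

$$\mathbb E\,\mathcal V\le\frac{2\eta}{16}\Big(5H\Gamma+\frac{4T}b\Big)\le\frac\Gamma{16}+\frac{\eta T}{2b}.$$

For either step, Theorem 3.1(a) therefore gives

$$\frac\Gamma4\le\frac\Gamma8+\frac{\eta T}{2b}+\frac{5K\log(48dk)}{2\eta}.$$

Since $\Gamma$ is finite, this rearranges to (7). The final assertion follows from $b\ge k/(1080KH^2)$. □

### C.3 Feasibility and exact gradients

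*Proof of Corollary 4.2.* The losses come from a fixed list of $m$ matrices. By Theorem 3.1(b), $\Xi\le\log(48dk)+2$ with probability at least $1-\delta$. Since $v(X_t)=a_{r_t}(X_t)$, on this event

$$\frac1T\sum_tv(X_t)-\mathsf D(\nu)=\frac{2L}{T}\,\mathrm{Reg}_T\le\frac\varepsilon2+\frac{5KL^2\,\Xi}{\varepsilon T}\le\varepsilon .$$

If every iterate has $v(X_t)>\varepsilon$, this forces $\mathsf D(\nu)>0$. For the parameter sizes, take the least admissible $k$ for each $T$. Then $K$ and $\log k$ grow logarithmically in $T$, so the condition on $T$ has a solution of size $\widetilde O(L^2/\varepsilon^2)$, and $k=\widetilde O(T)$. □

*Proof of Theorem 4.3.* Let $\Gamma=\sum_t(f(X_t)-f_*)$. Convexity gives $\Gamma\le2L\,\mathrm{Reg}_T$. Since $\operatorname{Var}(A_t,X_t)=\operatorname{Var}(\nabla f(X_t),X_t)/(4L^2)$, Lemma C.1 gives

$$2L\mathcal V\le\frac{5\eta(L+M)}{2L}\,\Gamma=\frac\Gamma2 .$$

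Theorem 3.1(c) then yields $\Gamma\le\Gamma/2+25K(L+M)\log(12dk)$. Rearranging and dividing by $T$ proves the theorem. □
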